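# A short proof of weak convergence for empirical processes of locally dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einmahl and Ruymgaart (1998) established a Gaussian limit for the empirical process of a triangular array that is locally dependent of order $m(n)$ and identically distributed within rows. They assume that $m(n)/n\to0$, that the marginal distribution functions converge uniformly, and that suitable averages of the bivariate ones converge. We give a short proof under the same assumptions, allowing atoms in all distributions. A single counting bound for cumulants yields both the finite dimensional limits and, after smoothing at one scale, Kolmogorov's tightness condition. No blocking, exponential inequality or result on the i.i.d. empirical process is needed.

*AMS subject classifications:* primary 60F17, 62G30, secondary 62M10.

*Key words and phrases:* local dependence, empirical process, cumulants, Kolmogorov's criterion, weak convergence.

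## 1 Introduction

A triangular array $\{X_{n,i}\}$ of real random variables, $1\le i\le n$, is called locally dependent of order $m(n)$ if, for all $n$ and $k$,

$$\{X_{n,i}: i\le k\}\ \text{ and }\ \{X_{n,i}: i\ge k+m(n)\}\ \text{ are independent.}\tag{1.1}$$

The main result of Einmahl and Ruymgaart (1998), their Theorem 4.1, is a functional central limit theorem for the empirical process of such an array. It requires only that $m(n)/n\to0$, that each row has a common marginal, and that the marginals and the averaged bivariate distributions converge as in (4.1) and (4.2) below.

Their proof has three parts. The first is a central limit theorem, obtained by blocking, which extends Berk (1973). The second is an exponential inequality, which combines the averaging device of Hoeffding (1963) with a Poisson comparison from Einmahl (1987). The third is a verification of tightness in $D([0,1])$ along partitions adapted to the atoms. This argument can be abridged by quoting the central limit theorem of Janson (2021) and reducing tightness, through Hoeffding's device, to the theory of the i.i.d. empirical process. The work then lies in those two theories.

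In this paper we replace both by one elementary bound for cumulants (Section 2). Put $\delta=(2m(n)-1)/n$. The bound shows that cumulants of order three and higher tend to zero, which settles the finite dimensional distributions. It also shows that an increment over an interval of probability $p$ has fourth moment $O(p^2+p\delta)$. The term $p\delta$ is the obstacle to Kolmogorov's criterion. We remove it by replacing indicators with ramps of width $\delta$ on the uniform scale: two ramps at distance $p$ differ by at most $p/\delta$, and this factor turns $p\delta$ into $p^2$ (Section 3). A single inequality then accounts for the smoothing error, the varying marginals and the atoms, and the theorem follows (Section 4). Section 5 records two extensions. The exponential inequality and the central limit theorem for unbounded summands of Einmahl and Ruymgaart (1998) are neither used nor reproved.

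The ingredients have known antecedents. The counting of cumulants is that of Janson (1988). The closest work in method is Féray (2018), where cumulant bounds give both finite dimensional convergence and tightness for piecewise affine processes arising from permutations and particle systems. Combining fourth moments with monotonicity goes back at least to Billingsley (1968, Section 22). Dehling, Durieu and Volný (2009) use ramps of many widths in a chaining argument for stationary sequences with a continuous marginal. The randomization of atoms is the distributional transform; see Rüschendorf (2009). Our contribution is to combine these ideas, with one ramp width matched to the order of dependence, so that only general textbook facts about cumulants and weak convergence have to be quoted.

From now on $\{X_{n,i}\}$ satisfies (1.1), and we write

$$m:=m(n),\qquad d:=2m-1,\qquad \delta:=d/n .\tag{1.2}$$

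We assume that $m/n\to0$, so that $\delta\to0$. Discarding finitely many rows, we may suppose that $\delta\le1$.

## 2 A bound for cumulants

The joint cumulant of bounded random variables $Y_1,\dots,Y_r$ is the coefficient of $z_1\cdots z_r$ in $\log\mathbf E\exp(\sum z_jY_j)$. Explicitly,

$$\kappa(Y_1,\dots,Y_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathbf E\prod_{j\in A}Y_j,\tag{2.1}$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$. The cumulant is multilinear, and for $r\ge2$ it is unchanged when constants are added to the variables. It vanishes if the variables split into two nonempty groups that are independent of each other, since the logarithm then splits into a sum. See Janson, Łuczak and Ruciński (2000, Section 6.1). We write $\kappa_r(S):=\kappa(S,\dots,S)$. For centered $S$,

$$\mathbf ES^2=\kappa_2(S),\qquad \mathbf ES^4=\kappa_4(S)+3\kappa_2(S)^2 .\tag{2.2}$$

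**Theorem 2.1.** *Let $Y_1,\dots,Y_n$ have the independence property (1.1), with $\mathbf E|Y_i|\le a$ and $|Y_i|\le b$ for all $i$. Put $S:=(nd)^{-1/2}\sum_{i=1}^n(Y_i-\mathbf EY_i)$. Then, with $C_r$ depending on $r$ only,*

$$|\kappa_r(S)|\le C_r\,a\,b^{r-1}\delta^{r/2-1},\qquad r\ge2.\tag{2.3}$$

**Proof.** By multilinearity,

$$\kappa_r(S)=(nd)^{-r/2}\sum_{i_1,\dots,i_r}\kappa(Y_{i_1},\dots,Y_{i_r}).$$

A term vanishes if its indices, arranged in increasing order, have a gap of size at least $m$. In any other term all indices lie within $(r-1)(m-1)$ of $i_1$, so there are at most $n(rd)^{r-1}$ such terms. Each product of moments in (2.1) is at most $ab^{r-1}$ in absolute value: bound one variable in mean and all the others by $b$. Since $(nd)^{-r/2}nd^{r-1}=\delta^{r/2-1}$, this gives (2.3). ∎

## 3 A smoothed empirical process

We now assume that

$$X_{n,1},\dots,X_{n,n}\ \text{ have a common c.d.f. } F_n,\tag{3.1}$$

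which need not be continuous. With $\hat F_n$ the empirical c.d.f. of the $n$-th row, the empirical process is

$$\mathcal G_n(t):=\sqrt{\frac n{2m-1}}\,\{\hat F_n(t)-F_n(t)\}=\frac1{\sqrt{nd}}\sum_{i=1}^n\big(1\{X_{n,i}\le t\}-F_n(t)\big).\tag{3.2}$$

Let the $V_{n,i}$ be i.i.d. uniform on $(0,1)$ and independent of the array, and set

$$U_{n,i}:=(1-V_{n,i})F_n(X_{n,i}-)+V_{n,i}F_n(X_{n,i}).$$

The $U_{n,i}$ inherit property (1.1). Each $U_{n,i}$ is uniform on $(0,1)$, and $X_{n,i}=F_n^{-1}(U_{n,i})$ almost surely, where $F_n^{-1}$ is the quantile function. Indeed, if $U$ is uniform and $X=F_n^{-1}(U)$, then given $X$ the variable $U$ is uniform on the possibly degenerate interval $[F_n(X-),F_n(X)]$. Hence $(X,U)$ and $(X_{n,i},U_{n,i})$ have the same law. Writing

$$Z_n(f):=\frac1{\sqrt{nd}}\sum_{i=1}^n\Big(f(U_{n,i})-\int_0^1f\Big),$$

we therefore have, almost surely, $\mathcal G_n(t)=Z_n(1_{(-\infty,F_n(t)]})$ for all $t$.

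Let $h_u$ be the continuous function that equals $1$ on $(-\infty,u]$, equals $0$ on $[u+\delta,\infty)$, and is linear in between. For $u\le v$,

$$0\le h_v-h_u\le\min\Big(1,\frac{v-u}\delta\Big),\qquad \int_0^1(h_v-h_u)\le\int_{\mathbb R}(h_v-h_u)=v-u.\tag{3.3}$$

The smoothed process

$$B_n(u):=Z_n(h_u),\qquad -1\le u\le 1,$$

has continuous paths, and $B_n(-1)=0$.

**Theorem 3.1.** *Assume (3.1). There is an absolute constant $C$ such that*

$$\mathbf E\{B_n(v)-B_n(u)\}^4\le C(v-u)^2,\qquad -1\le u<v\le1.\tag{3.4}$$

*Moreover, almost surely for all $t$,*

$$B_n(F_n(t)-\delta)-\sqrt\delta\ \le\ \mathcal G_n(t)\ \le\ B_n(F_n(t))+\sqrt\delta.\tag{3.5}$$

**Proof.** By (3.3), Theorem 2.1 applies to $Y_i=(h_v-h_u)(U_{n,i})$ with $a=v-u$ and $b=\min(1,a/\delta)$. Since $b\le1$ and $b\delta\le a$, formula (2.2) gives

$$\mathbf E\{B_n(v)-B_n(u)\}^4\le C_4\,ab^3\delta+3C_2^2a^2b^2\le(C_4+3C_2^2)\,a^2 .$$

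This is (3.4).

If $f\le g$ and $\int_0^1(g-f)\le\delta$, then $Z_n(f)\le Z_n(g)+n\delta/\sqrt{nd}=Z_n(g)+\sqrt\delta$. By (3.3) this applies to both inequalities in

$$h_{u-\delta}\le1_{(-\infty,u]}\le h_u .$$

Taking $u=F_n(t)$ yields (3.5). ∎

## 4 Weak convergence of the empirical process

Let the $X_{n,i}$ take values in $[0,1]$. The remaining hypotheses of Einmahl and Ruymgaart (1998) are that, for some c.d.f. $F$ and some function $H$, as $n\to\infty$,

$$\|F_n-F\|:=\sup_{0\le t\le1}|F_n(t)-F(t)|\to0,\tag{4.1}$$

$$\frac1{nd}\sum_{|i-j|<m}\mathbf P\{X_{n,i}\le s,\,X_{n,j}\le t\}\to H(s,t),\qquad s,t\in[0,1].\tag{4.2}$$

**Theorem 4.1** (Einmahl and Ruymgaart). *Assume (1.1), $m(n)/n\to0$, (3.1), (4.1) and (4.2). Then there is a centered Gaussian process $\mathcal G$ with covariance function*

$$\Gamma(s,t):=H(s,t)-F(s)F(t)\tag{4.3}$$

*such that $\mathcal G_n\Rightarrow\mathcal G$ in $D([0,1])$ with the Skorokhod $\mathcal J_1$-topology. If $F$ is continuous, then almost all paths of $\mathcal G$ are continuous.*

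Besides the elementary rules of weak convergence, the proof uses two standard facts.

**(M)** *Method of moments.* Let $S_n$ be bounded centered random variables with $\kappa_2(S_n)\to\sigma^2\in[0,\infty)$ and $\kappa_r(S_n)\to0$ for each $r\ge3$. Then $S_n\Rightarrow\mathcal N(0,\sigma^2)$. This holds because moments are polynomials in cumulants and a normal law is determined by its moments.

**(K)** *Kolmogorov's criterion.* Random elements $B_n$ of $C([-1,1])$ that satisfy $B_n(-1)=0$ and (3.4) form a tight sequence. In particular they are relatively compact in distribution, and $w(B_n,\eta_n)\to0$ in probability whenever $\eta_n\to0$, where $w(x,\eta):=\sup_{|u-v|\le\eta}|x(u)-x(v)|$. See Billingsley (1968, Theorems 12.3, 6.1 and 8.2).

**Proof.** We begin with the finite dimensional distributions. There are $nd-m(m-1)\sim nd$ pairs $(i,j)$ with $|i-j|<m$. Hence, by (1.1), (4.1) and (4.2),

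$$\mathbf E\,\mathcal G_n(s)\mathcal G_n(t)=\frac1{nd}\sum_{|i-j|<m}\big(\mathbf P\{X_{n,i}\le s,X_{n,j}\le t\}-F_n(s)F_n(t)\big)\to\Gamma(s,t).\tag{4.4}$$

Theorem 2.1 applies to any linear combination $\sum_{j=1}^k\lambda_j\mathcal G_n(t_j)$, with $Y_i=\sum_j\lambda_j1\{X_{n,i}\le t_j\}$ and $a=b=\sum_j|\lambda_j|$. Its cumulants of order $r\ge3$ are therefore $O(\delta^{r/2-1})$ and tend to zero. By (4.4), (M) and the Cramér–Wold device,

$$(\mathcal G_n(t_1),\dots,\mathcal G_n(t_k))\Rightarrow\mathcal N\big(0,(\Gamma(t_j,t_l))_{j,l\le k}\big).\tag{4.5}$$

Next, both arguments of $B_n$ in (3.5) lie within $\delta+\|F_n-F\|$ of $F(t)$. So, by (4.1) and (K),

$$\|\mathcal G_n-B_n\circ F\|\le\sqrt\delta+w\big(B_n,\ \delta+\|F_n-F\|\big)\to0\quad\text{in probability}.\tag{4.6}$$

By (K), every subsequence has a further subsequence along which $B_n\Rightarrow B$ in $C([-1,1])$, for some continuous process $B$. The map $x\mapsto x\circ F$ from $C([-1,1])$ to $D([0,1])$ is continuous for the uniform distance, which dominates the Skorokhod distance. Along this subsequence, (4.6) thus gives $\mathcal G_n\Rightarrow B\circ F$ in $D([0,1])$.

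Since (4.6) is uniform in $t$, all finite dimensional distributions converge to those of $B\circ F$ as well, including those at jumps of $F$. By (4.5), $\mathcal G:=B\circ F$ is centered Gaussian with covariance $\Gamma$. A law on $D([0,1])$ is determined by its finite dimensional distributions, so the law of $\mathcal G$ does not depend on the subsequence, and the whole sequence converges. Finally, if $F$ is continuous, so is $B\circ F$. ∎

**Remark 4.1.** For $m=1$ and $F_n=F$ the theorem is Donsker's theorem for i.i.d. observations. That case is obtained together with the general one and is not an input to the proof.

## 5 Some extensions

**A. Real valued arrays and the uniform topology.** The range of the $X_{n,i}$ played no role above. If they are real valued and (4.1) and (4.2) hold on $\mathbb R$, the same proof gives Theorem 4.1 in $D([-\infty,\infty])$, with $\mathcal G_n(\pm\infty)=0$. Furthermore, (4.6) and the continuity of $x\mapsto x\circ F$ both refer to the uniform distance. The convergence therefore also holds in $\ell^\infty$, in the sense of van der Vaart and Wellner (1996), whether or not $F$ is continuous.

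**B. Dependency graphs.** Replace (1.1) by the assumption that the $n$-th row has a dependency graph: disjoint sets of indices with no edge between them carry independent families. Suppose that each index has at most $d-1$ neighbors, where now $d=d(n)$ is any sequence with $d/n\to0$, and define $\mathcal G_n$ by the last expression in (3.2).

A joint cumulant then vanishes unless its indices form a connected set. Such a tuple can be reordered, keeping $i_1$ first, so that each later index equals or neighbors an earlier one. There are thus at most $\{(r-1)!\}^2nd^{r-1}$ of them, and Theorem 2.1 remains valid. The rest of the proof is unchanged. Consequently, under (3.1) and (4.1), if the covariance of $\mathcal G_n$ converges pointwise to some $\Gamma$, the conclusions of Theorem 4.1 hold with this $\Gamma$. For general function classes, when the degrees are bounded apart from a few exceptional vertices, see Lee and Song (2019).
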